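# Tractable contextual bandits without a misspecification term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tractable contextual bandit algorithms fit a reward model by regression. When the model is wrong, their regret bounds acquire a term that is linear in the horizon $T$, even if the best in-class model induces an excellent policy. We ask whether a tractable algorithm can compete with this *target policy* at a $\sqrt T$ rate under arbitrary misspecification. The answer is yes for almost every instance and, under a standard cryptographic assumption, no in the worst case. Consider $K$ actions and $d$ features, and perturb an arbitrary reward function by a random linear function of size $\rho$. We give a polynomial-time algorithm whose regret against the target is $\tilde O(\sqrt{KdT/\rho})$, plus a burn-in term that scales as $\rho^{-2}$. The bound does not involve the approximation error. A $\sqrt T$ rate also holds for non-convex model classes, using only a least squares oracle. If learning parity with noise is hard, every polynomial-time algorithm must pay the $\rho^{-2}$ term, although inefficient algorithms need not.

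## 1 Introduction

We study the stochastic contextual bandit. Pairs $(x_t,r_t)$ are drawn independently from a fixed distribution, where $x_t\in\mathcal X$ is a context and $r_t\in[0,1]^K$ is a vector of rewards. The algorithm sees $x_t$, picks an action $a_t$, and observes $r_t(a_t)$. The true reward model is $f^*(x,a)=\mathbb E[r_t(a)\mid x_t=x]$. The value of a policy is $V(\pi)=\mathbb E_x f^*(x,\pi(x))$, and $\pi^*$ denotes an optimal policy. A model $f$ induces the policy $\pi_f(x)=\arg\max_a f(x,a)$, with ties broken by index.

Two families of algorithms achieve $\sqrt T$ regret. Agnostic algorithms compete with any policy class and assume nothing about $f^*$, but they enumerate the class or solve classification problems that are intractable in general (Beygelzimer et al., 2011; Agarwal et al., 2014). Regression-based algorithms are tractable, but they require realizability, meaning that $f^*$ lies in a known class $\mathcal F$ (Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022).

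Krishnamurthy, Hadad and Athey (2021a) identified what a regression-based algorithm should aim for when realizability fails. Let
$$\hat f^*\in\arg\min_{f\in\mathcal F}\ \mathbb E_x\mathbb E_{a\sim \mathrm{Unif}}\big[(f(x,a)-f^*(x,a))^2\big],$$
and let the approximation error $b$ be the value of this minimum. The *target policy* $\pi^\circ=\pi_{\hat f^*}$ is what an analyst would deploy after an infinitely long uniformly randomized experiment. They show that $V(\pi^*)-V(\pi^\circ)\le 2\sqrt{Kb}$. They also give an example in which $\pi^\circ$ is exactly optimal and yet LinUCB drifts away from it, because adaptive sampling biases the regression.

Their algorithm, Epsilon-FALCON, is designed to converge to $\pi^\circ$. However, its regret bound is linear in $T$ whenever $b>0$, and this includes that example. In this work we study the regret against the target directly:
$$R^\circ_T=\sum_{t=1}^T r_t(\pi^\circ(x_t))-r_t(a_t).$$
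The expected regret against $\pi^*$ equals $\mathbb E R_T^\circ+T\,(V(\pi^*)-V(\pi^\circ))$. A $\sqrt T$ bound on $R^\circ_T$ therefore means that misspecification is charged only for the decisions that it changes.

### 1.1 The problem with converging to the target

One might estimate $\hat f^*$ from $n$ uniformly randomized rounds and then act greedily. Under a margin condition, the resulting policy disagrees with $\pi^\circ$ on a fraction of order $n^{-1/2}$ of the contexts. If the model is correct, the actions are nearly tied on these contexts, and the loss per round is of order $1/n$.

If the model is wrong, the *predictions* are nearly tied but the rewards need not be. The loss can then be of order $n^{-1/2}$, and balancing $n+T/\sqrt n$ gives only $T^{2/3}$. The bias caused by adaptive sampling prevents us from simply using the remaining rounds to sharpen the estimate.

This obstacle is not specific to the plug-in rule. Theorem 3 shows that, in the worst case, polynomial-time algorithms cannot improve on the exponent $2/3$ under a margin condition, or on the exponent $1$ without one.

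Our main finding is that the hard instances are rare. We do not try to locate the target precisely. Instead we draw many perturbed regression estimates and show that one of them is nearly as good as the target, whatever the misspecification looks like. A bandit algorithm then finds that one.

### 1.2 Related work on misspecification

Lattimore et al. (2020), Foster and Rakhlin (2020), Foster et al. (2020), Krishnamurthy et al. (2021a,b) and Qin and Zhang (2026) bound the regret by its realizable rate plus $T$ times a function of an approximation error. Amortila et al. (2024) remove the amplification of this error with an estimator that is not known to be tractable. In all of these bounds a term proportional to the error remains.

Chen et al. (2021) and Guo and Xu (2025) estimate the best linear approximation from adaptively collected data by inverse propensity weighting, with inference as their goal. Banerjee and Gopalan (2023) obtain sublinear regret for standard algorithms on a region of "robust" instances, where least squares fits keep inducing the optimal policy. We place no such condition on the misspecification.

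Our framework is smoothed analysis (Spielman and Teng, 2004). Kannan et al. (2018) use it for realizable linear bandits, perturbing contexts where we perturb rewards. Several of our ingredients are also known:

- The division of epochs into passive and active phases is from Krishnamurthy et al. (2021a).
- Selecting among fits to perturbed data resembles "bumping" (Tibshirani and Knight, 1999).
- Our rank argument is related to exchangeable Monte Carlo tests (Besag and Clifford, 1989) and to the symmetry behind posterior sampling (Russo and Van Roy, 2014).
- Gaussian smoothing of convex potentials is standard in online learning (Abernethy et al., 2014).
- Our lower bound uses the correlation between majority and parity, as in Kalai et al. (2008).

## 2 Main results

The algorithm is given features $\phi(x,a)\in\mathbb R^d$. Write $f_\theta=\langle\theta,\phi\rangle$ and $\pi_\theta=\pi_{f_\theta}$. We start with the linear class $\mathcal F=\{f_\theta:\theta\in\mathbb R^d\}$. Define
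$$\Sigma=\mathbb E_x\mathbb E_{a\sim\mathrm{Unif}}[\phi\phi^\top],\qquad \kappa^2=\sup_{x,a}\ \phi(x,a)^\top\Sigma^{-1}\phi(x,a).$$
We assume that $\Sigma$ is invertible and $\kappa$ is finite. Note that $\kappa^2\ge d$. Every reward model can be written uniquely as $f^*=f_\theta+e$, where the *residual* $e$ satisfies $\mathbb E_x\mathbb E_{a\sim\mathrm{Unif}}[e\phi]=0$. For the linear class, $\hat f^*=f_\theta$.

**Smoothed problems.** Let $\rho\in[0,1]$. In a *$\rho$-smoothed problem*, an adversary picks the context distribution, the features, the residual $e$ and a center $\theta_0$. Let
$$\nu=N\big(\theta_0,(\rho^2/d)\,\Sigma^{-1}\big),$$
so that for $\theta\sim\nu$ the perturbation $f_{\theta-\theta_0}$ has mean square $\rho^2$. To keep rewards bounded, the adversary also picks a set $\Theta\ni\theta_0$ with $\nu(\Theta)\ge1/2$. For each $\theta\in\Theta$ it picks, measurably, any reward distribution on $[0,1]^K$ with conditional mean $f_\theta+e$. Nature then draws $\theta$ from $\nu$ conditioned on $\Theta$.

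For example, any instance with mean rewards in $[1/4,3/4]$ can serve as the center for any $\rho\le1/(8\kappa)$. Taking $\rho=0$ recovers the worst case. The algorithm does not know $e$, $\theta_0$, $\Sigma$ or the context distribution.

We measure performance by the *smoothed regret*
$$\mathfrak R_T=\mathbb E\big[\max\{R_T^\circ,0\}\big].$$
Taking the positive part ensures that beating the target on one instance cannot offset a loss on another.

Some statements involve the *margin condition* with constant $C_0$. It says that, for all $\theta\in\Theta$ and $u>0$, the two largest values of $f_\theta(x,\cdot)$ are within $u$ of each other with probability at most $C_0u$.

**Algorithm.** Our algorithm, Perturb-and-Select, has parameters $\alpha\ge1$ and $n_0\ge0$. It plays the first four rounds arbitrarily. For $\tau=4,8,16,\dots$, epoch $\tau$ consists of rounds $\tau+1,\dots,2\tau$. In this epoch, set $n=\lceil\alpha\sqrt\tau+n_0\rceil$ and $J=\lceil7\ln\tau\rceil$, and proceed as follows.

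1. From the past contexts, compute $\hat\Sigma=\frac1{K\tau}\sum_{t\le\tau}\sum_a\phi(x_t,a)\phi(x_t,a)^\top$. If $\hat\Sigma$ is singular or $Jn\ge\tau$, play uniformly for the whole epoch.

2. *Passive phase.* Play uniformly for $J$ batches of $n$ rounds. In each round, draw a sign $w_t\in\{\pm1\}$ with mean $r_t(a_t)$. For each batch, draw a fresh $z\sim N(0,I)$ and form the *center*
$$y=\hat\Sigma^{-1}\frac1n\sum_{t\in\text{batch}}w_t\,\phi(x_t,a_t)+\sqrt{3/n}\;\hat\Sigma^{-1/2}z.$$

3. *Candidates.* For each center $y$, draw $2\tau$ independent vectors $\theta'$ from $Q_y=N\big(y,\frac4n\hat\Sigma^{-1}\big)$. For each one, add the policy $\hat\pi_{\theta'}=\pi_{\theta'}$ to a list.

4. *Active phase.* For the rest of the epoch, run Exp4.P (Beygelzimer et al., 2011) with the listed policies and the uniform policy as experts.

**Computational tractability.** The list contains $O(\tau\log\tau)$ policies, regardless of the dimension. The algorithm therefore uses $\mathrm{poly}(K,d,T)$ arithmetic operations and random draws. It needs no classification oracle.

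Throughout, $\tilde O$ hides absolute constants and powers of $\log T$.

**Theorem 1 (Linear case).** *On every $\rho$-smoothed problem with $\rho>0$, Perturb-and-Select satisfies*
$$\mathfrak R_T\le\tilde O\Big(\big(\sqrt K+\alpha+\Lambda/\alpha\big)\sqrt T+T_0\Big),$$
*where*
$$\Lambda=\frac{d\sqrt K}{\rho},\qquad T_0=\kappa^{12}+\kappa^8\alpha^2+\kappa^4n_0+\frac{d^4}{\rho^4}\,\mathbb I\Big\{n_0<\frac{64d^2}{\rho^2}\Big\}.$$
*Under the margin condition, the bound also holds with $\Lambda=C_0\kappa^2$.*

The residual does not appear in the bound. It may be large, discontinuous, or chosen with knowledge of $T$ and of the algorithm.

**Corollary 1 (Linear case with known $\rho$).** *With $n_0=64d^2/\rho^2$ and $\alpha=\sqrt{Kd/\rho}$,*
$$\mathfrak R_T\le\tilde O\Big(\sqrt{KdT/\rho}+K\kappa^{12}/\rho^2\Big).$$
*Under the margin condition, taking $\alpha=\sqrt{Kd}$ instead gives*
$$\mathfrak R_T\le\tilde O\Big(\big(\sqrt{Kd}+C_0\kappa^2/\sqrt{Kd}\big)\sqrt T+K\kappa^{12}/\rho^2\Big).$$

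The leading term of the first bound is the realizable rate of FALCON (Simchi-Levi and Xu, 2022) divided by $\sqrt\rho$. Knowing $\rho$ is not essential. We call the choice $\alpha=\sqrt{Kd}$, $n_0=0$ the *untuned* algorithm. Its smoothed regret is $\tilde O(\sqrt{KdT}+\sqrt{dT}/\rho+K\kappa^{12}/\rho^4)$ for all $\rho$ at once. This leads to a statement that involves no perturbation.

**Corollary 2 (Almost every instance).** *Fix the context distribution, the features and the residual $e$. For Lebesgue-almost every $\theta$ such that $f_\theta+e$ takes values in $[0,1]$, the untuned algorithm satisfies $R_T^\circ\le O(\sqrt T\log^3T)$ almost surely. The implied constant may depend on the instance and on the run.*

**Understanding the candidates.** The value of $\pi_{\theta'}$ is the sum of a linear part, which comes from $f_\theta$, and a residual part, which comes from $e$.

The linear part is maximized at $\theta'=\theta$. Averaged over the perturbation, a candidate loses only a second-order amount there.

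The residual part may be a very rough function of $\theta'$, but it is the *same* function for every $\theta$. Given a center, $\theta$ is distributed approximately like one more candidate. It is therefore unlikely to rank above all the candidates, however rough the function is. The random signs $w_t$ serve this comparison: they make the covariance of the center essentially known, whatever the reward noise.

**Keeping worst-case guarantees.** The active phase can be shared with any other algorithm (Proposition 1 in Appendix B.7). Sharing it with Safe-FALCON (Krishnamurthy et al., 2021b), the untuned algorithm inherits that algorithm's expected regret bound on every instance, up to logarithmic factors and an additive $\tilde O(\sqrt{KdT})$.

**General classes of outcome models.** The analysis of Epsilon-FALCON needs a convex class, and its authors ask about more general ones. Let $\mathcal F=\{f_\beta:\beta\in\mathcal C\}$ for a closed set $\mathcal C\subseteq\mathbb R^d$ containing $0$. We assume that $\mathcal F$ has *intercepts*, meaning that it is closed under adding functions of the action alone. Sparse models and low-rank models with arm intercepts are examples.

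The target is now induced by the projection of $f^*$ onto $\mathcal F$. The only change to the algorithm is in step 3, where $\hat\pi_{\theta'}$ becomes the policy induced by
$$\hat P(\theta')\in\arg\min_{\beta\in\mathcal C}\ \sum_{t\le\tau}\sum_a\big(f_\beta(x_t,a)-f_{\theta'}(x_t,a)\big)^2 .$$
This is one call to an ordinary least squares oracle for $\mathcal F$.

**Theorem 2 (General classes).** *Let $\mathcal F$ be as above, convex or not. The untuned algorithm makes $\tilde O(T)$ oracle calls, and on every $\rho$-smoothed problem with $\rho>0$ it satisfies*
$$\mathfrak R_T\le\tilde O\big(\mathrm{poly}(K,\kappa)\,\rho^{-2}\sqrt T\big).$$

**How much perturbation is needed?** For $S\subseteq[k]$ and $u\in\{\pm1\}^k$, let $\chi_S(u)=\prod_{i\in S}u_i$. We use the standard decisional form of the learning parity with noise (LPN) assumption.

**Assumption 1 (LPN).** Let $S$ be a uniformly random subset of $[k]$. Consider independent samples $(u,o)$, where $u$ is uniform and $o$ is $\chi_S(u)$ with its sign flipped with probability $1/4$. No polynomial-size circuit distinguishes polynomially many such samples from uniformly random pairs with non-negligible advantage.

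**Theorem 3 (Lower bound).** *Suppose Assumption 1 holds, and fix an algorithm that runs in time $\mathrm{poly}(d,T)$. Let $T$, $\rho\ge0$ and $H$ be functions of $d$ such that $T\le\mathrm{poly}(d)$ and $d^5\le H\le\min\{T,\rho^{-2}\}$. For all large $d$, there is a $\rho$-smoothed problem for the linear class, with $K=2$ and $\kappa^2\le8d$, on which*
$$\mathfrak R_T\ge H/d^5 .$$
*If $H\le T^{2/3}$, this problem satisfies the margin condition with $C_0=8$.*

Since $T$ may be an arbitrarily large power of $d$, Corollary 1 and Theorem 3 determine the following exponents for polynomial-time algorithms. Here we ignore logarithms and factors polynomial in $K$ and $\kappa$.

- For all $\rho\le T^{-1/3}$, the optimal smoothed regret is $\min\{T,\rho^{-2}\}$.
- In particular, the threshold for sublinear regret is $\rho=T^{-1/2}$.
- Under the margin condition, the threshold for $\sqrt T$ regret is $\rho=T^{-1/4}$.

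These barriers are computational. With two actions, the inefficient algorithm of Beygelzimer et al. (2011) for VC classes has regret $\tilde O(\sqrt{dT})$ against all linear policies, even when $\rho=0$.

## 3 Discussion

On almost every instance, a regression-based algorithm can earn what the policy from an infinite randomized experiment would earn, up to $\tilde O(\sqrt T)$. What limits tractable algorithms is how finely the residual can be tuned to the regression coefficients. The size of the residual plays no role.

**Sharper rates.** We have not shown that $\sqrt{T/\rho}$ is optimal when $\rho\gg T^{-1/3}$. We have also not optimized the powers of $\kappa$, or the cost per round, which grows with $T$.

**Richer classes and benchmarks.** Our arguments need the class to lie in a finite-dimensional space in which every direction is perturbed. They compare against the target policy, which may be worse than the best policy induced by $\mathcal F$. Relaxing either restriction is left open.

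## References

- Abernethy, J., Lee, C., Sinha, A., Tewari, A. (2014). Online linear optimization via smoothing. *COLT*.
- Agarwal, A., Hsu, D., Kale, S., Langford, J., Li, L., Schapire, R. (2014). Taming the monster. *ICML*.
- Amortila, P., Cao, T., Krishnamurthy, A. (2024). Mitigating covariate shift in misspecified regression with applications to reinforcement learning. arXiv:2401.12216.
- Banerjee, D., Gopalan, A. (2023). Bad values but good behavior: learning highly misspecified bandits and MDPs. arXiv:2310.09358.
- Besag, J., Clifford, P. (1989). Generalized Monte Carlo significance tests. *Biometrika*.
- Beygelzimer, A., Langford, J., Li, L., Reyzin, L., Schapire, R. (2011). Contextual bandit algorithms with supervised learning guarantees. *AISTATS*.
- Chen, H., Lu, W., Song, R. (2021). Statistical inference for online decision-making: in a contextual bandit setting. arXiv:2010.07283.
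- Foster, D., Gentile, C., Mohri, M., Zimmert, J. (2020). Adapting to misspecification in contextual bandits. *NeurIPS*.
- Foster, D., Rakhlin, A. (2020). Beyond UCB. *ICML*.
- Guo, Y., Xu, Z. (2025). Statistical inference for misspecified contextual bandits. arXiv:2509.06287.
- Kalai, A., Klivans, A., Mansour, Y., Servedio, R. (2008). Agnostically learning halfspaces. *SIAM J. Comput.*
- Kannan, S., Morgenstern, J., Roth, A., Waggoner, B., Wu, Z. S. (2018). A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*.
- Krishnamurthy, S. K., Hadad, V., Athey, S. (2021a). Tractable contextual bandits beyond realizability. *AISTATS*.
- Krishnamurthy, S. K., Hadad, V., Athey, S. (2021b). Adapting to misspecification in contextual bandits with offline regression oracles. *ICML*.
- Lattimore, T., Szepesvári, C., Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
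- Qin, H., Zhang, C. (2026). Taming the monster every context. arXiv:2602.09456.
- Russo, D., Van Roy, B. (2014). Learning to optimize via posterior sampling. *Math. Oper. Res.*
- Simchi-Levi, D., Xu, Y. (2022). Bypassing the monster. *Math. Oper. Res.*
- Spielman, D., Teng, S.-H. (2004). Smoothed analysis of algorithms. *JACM*.
- Tibshirani, R., Knight, K. (1999). Model search by bootstrap "bumping". *J. Comput. Graph. Statist.*

## A Detailed setup

### A.1 Preliminaries

The distribution of the algorithm's actions is unchanged by an invertible linear transformation of the features. We therefore assume $\Sigma=I$ in Appendices A–C. Then $\|\phi\|\le\kappa$, and $\nu=N(\theta_0,\sigma^2I)$ with $\sigma=\rho/\sqrt d$. For $\theta\in\Theta$ we have $\|\theta\|\le1$, since $f_\theta$ is an orthogonal projection of a function bounded by $1$.

For a model $f$, let $V_f(\pi)=\mathbb E_xf(x,\pi(x))$. The letter $z$ always denotes an independent standard Gaussian vector. We will use the fact that $\mathbb P(N(0,1)\ge1)>1/7$.

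Let $Y_\tau\ge0$ be the largest regret against $\pi^\circ$ over all initial segments of epoch $\tau$, including the empty one. Then
$$\max\{R_T^\circ,0\}\le4+\sum_{\tau<T}Y_\tau,\tag{1}$$
where sums over $\tau$ run over epochs.

We use the following guarantee (Beygelzimer et al., 2011, Theorem 2). Exp4.P with $N$ experts, one of them uniform, horizon $\tau$ and confidence $\delta$ has regret at most $6\sqrt{K\tau\ln(N/\delta)}$ against every expert, with probability $1-\delta$. If $K\ln(N/\delta)>\tau$ this bound is trivial, and we play uniformly instead. We take $\delta=\tau^{-2}$. Padding with zero rewards shows that the bound holds for any fixed initial segment. It therefore holds for all initial segments with probability $1-1/\tau$.

### A.2 Regular epochs

Let $C$ be a sufficiently large absolute constant. Epoch $\tau$ is *regular* if $\tau\ge K$ and
$$\text{(a) } n\ge C\kappa^6,\qquad\text{(b) } n\ge64d^2/\rho^2,\qquad\text{(c) }\tau\ge C\kappa^4n\ln\tau .$$
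Set $s=2/\sqrt n$ and $\eta=3\kappa^2\sqrt{\ln\tau/\tau}$, and define the event
$$\mathcal W=\{\|\hat\Sigma-I\|_F\le\eta\}.$$
The matrix $\hat\Sigma$ is an average of $\tau$ independent matrices with mean $I$ and Frobenius norm at most $\kappa^2$. Hence $\mathbb E\|\hat\Sigma-I\|_F\le\kappa^2/\sqrt\tau$, and McDiarmid's inequality gives $\mathbb P(\mathcal W)\ge1-1/\tau$. In a regular epoch, $Jn<\tau$ and $\eta\sqrt n\le3/\sqrt C\le1/8$.

**In all the lemmas we fix a regular epoch and condition on a value of $\hat\Sigma$ for which $\mathcal W$ holds.** The contexts are independent of $\theta$, so this conditioning does not change the law of $\theta$. The epoch uses no rewards from earlier epochs.

The *ideal experiment* at $\theta$ draws $y\sim N(\theta,s^2I)$ and then $\theta'\sim Q_y$. In this experiment, $\theta'-\theta$ is a centered Gaussian with covariance $s^2(I+\hat\Sigma^{-1})\preceq3s^2I$.

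For $\Delta\ge0$, we call $\theta\in\Theta$ *$\Delta$-reachable* if, with probability at least $1/2$ over the ideal $y$,
$$Q_y\big\{\theta':V(\hat\pi_{\theta'})\ge V(\pi^\circ)-\Delta\big\}\ge\frac1{2\tau}.\tag{2}$$

## B Proofs

### B.1 Overview of the proof of Theorem 1

- Lemma 1 shows that each center is distributed roughly as in the ideal experiment.
- Lemma 2 deduces that the regret of an epoch is small when $\theta$ is reachable.
- Lemmas 3 and 4 show that, for most $\theta$, enough candidates score at least as well as $\theta$ under any score that does not depend on $\theta$.
- Lemma 5 bounds what these candidates lose in the linear part of the value.

### B.2 The distribution of the centers

**Lemma 1.** *For every $\theta\in\Theta$, the law of each center is within total variation distance $1/4$ of $N(\theta,s^2I)$.*

*Proof.* Let $X_t=w_t\phi(x_t,a_t)-\theta$. We have $\mathbb E[w_t\phi]=\mathbb E[f^*\phi]=\theta$ and $w_t^2=1$. So the $X_t$ are independent and centered, with covariance $\Gamma=I-\theta\theta^\top$ and norm at most $2\kappa$. Moreover,
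$$\sqrt n\,(\hat\Sigma y-\theta)=n^{-1/2}\sum_tX_t+\sqrt3\,\hat\Sigma^{1/2}z .$$

For a Borel set $G$, let $F(v)=\mathbb P(v+\sqrt3\hat\Sigma^{1/2}z\in G)$. Since $3\hat\Sigma\succeq I$, the function $F$ is the convolution of a $[0,1]$-valued function with $N(0,I)$. Its third derivative along any unit vector is therefore bounded by an absolute constant.

Replace the $X_t$ one at a time by independent $N(0,\Gamma)$ vectors. The first two moments agree, and both third absolute moments are $O(\kappa^3)$. By Taylor's theorem, each replacement changes $\mathbb EF(n^{-1/2}\sum_tX_t)$ by $O(\kappa^3n^{-3/2})$. Writing $A=\hat\Sigma^{-1}$, it follows that $\sqrt n(y-\theta)$ is within total variation distance $O(\kappa^3/\sqrt n)$ of
$$N\big(\sqrt n(A-I)\theta,\ A\Gamma A+3A\big).$$

The mean of this Gaussian has norm $O(\eta\sqrt n)$. Its covariance is within $O(\eta)$, in Frobenius norm, of $4I-\theta\theta^\top\succeq3I$. By Pinsker's inequality, it is within $O(\eta\sqrt n)$ of $N(0,4I-\theta\theta^\top)$.

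The Kullback–Leibler divergence of this last law from $N(0,4I)$ is at most $\frac12(\ln\frac43-\frac14)<0.02$, so their distance is at most $0.1$. By (a) and (c), the three distances sum to at most $0.1+O(C^{-1/2})\le1/4$. ∎

### B.3 Bounding the regret of an epoch

**Lemma 2.** *If $\theta$ is $\Delta$-reachable, then*
$$\mathbb E[Y_\tau\mid\theta,\hat\Sigma]\le Jn+\tau\Delta+O\big(\sqrt{K\tau\ln\tau}\big).$$

*Proof.* By Lemma 1, each center satisfies (2) with probability at least $1/4$. When it does, one of its $2\tau$ candidates lies in the set in (2) with probability at least $1-\exp(-1)$. So each batch succeeds with probability more than $1/7$, independently of the others. With probability at least $1-1/\tau$, the best listed policy $\pi$ therefore has $V(\pi)\ge V(\pi^\circ)-\Delta$.

Now apply the Exp4.P guarantee and Hoeffding's inequality. With probability $1-O(1/\tau)$, for every $j$, the reward in the first $j$ active rounds is at least
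$$jV(\pi)-O\big(\sqrt{K\tau\ln\tau}\big),\tag{3}$$
and the reward of $\pi^\circ$ in those rounds is at most $jV(\pi^\circ)+O(\sqrt{\tau\ln\tau})$. The passive phase costs at most $Jn$. The failure events contribute $O(1)$, since $Y_\tau\le\tau$. ∎

### B.4 Bounding the rank of the target

A *score* is a measurable function $(y,\theta')\mapsto W_y(\theta')\in\mathbb R$. It may depend on $e$ and $\hat\Sigma$, but not on $\theta$. Let $U_y$ be the set of points that outscore almost all candidates:
$$U_y=\big\{\vartheta:\ Q_y\{\theta':W_y(\theta')\ge W_y(\vartheta)\}<1/\tau\big\}.$$
Call $\theta$ *exceptional* if $\theta\in U_y$ with probability more than $1/4$ over $y\sim N(\theta,s^2I)$.

**Lemma 3 (Few targets are exceptional).** *For every score, the exceptional set has $\nu$-measure at most $6/\sqrt\tau$.*

*Proof.* For $\vartheta\sim Q_y$, the tail probability in the definition of $U_y$ is a valid $p$-value. Hence $Q_y(U_y)\le1/\tau$.

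Draw $\theta\sim\nu$ and $y\sim N(\theta,s^2I)$. Let $\gamma=s^2/(s^2+\sigma^2)$, so that $\gamma\le1/(16d)$ by (b). The conditional law of $\theta$ given $y$ is
$$\nu_y=N\big(y-\gamma(y-\theta_0),\ (1-\gamma)s^2I\big).$$

The map $u\mapsto\hat\Sigma^{1/2}(u-y)/s$ sends $Q_y$ to $N(0,I)$ and $\nu_y$ to $N(\mu,I+E)$, where
$$\mu=-\gamma\,\hat\Sigma^{1/2}(y-\theta_0)/s,\qquad E=(1-\gamma)\hat\Sigma-I.$$
Here $\|E\|_F\le\eta+\gamma\sqrt d\le1/4$. Marginally $y-\theta_0=\sqrt{s^2+\sigma^2}\,z$, so $\|\mu\|^2\le\frac98\gamma\|z\|^2$. A Gaussian integral gives
$$D_y:=\int\Big(\frac{d\nu_y}{dQ_y}\Big)^2dQ_y=\frac{\exp\big(\mu^\top(I-E)^{-1}\mu\big)}{\sqrt{\det(I-E^2)}}\le\sqrt{\tfrac{16}{15}}\,\exp\big(\tfrac32\gamma\|z\|^2\big),$$
where we used $\det(I-E^2)\ge1-\|E\|_F^2$. Therefore $\mathbb ED_y\le\sqrt{16/15}\,(1-3\gamma)^{-d/2}\le2$.

By the Cauchy–Schwarz inequality,
$$\mathbb P(\theta\in U_y)=\mathbb E\,\nu_y(U_y)\le\mathbb E\sqrt{D_y\,Q_y(U_y)}\le\sqrt{2/\tau}.$$
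Markov's inequality bounds the measure of the exceptional set by $4\sqrt{2/\tau}\le6/\sqrt\tau$. ∎

**Lemma 4.** *Let $\theta\in\Theta$ be non-exceptional. Suppose there is an event of probability at least $1-1/(8\tau)$ in the ideal experiment on which*
$$W_y(\theta')\ge W_y(\theta)\quad\Longrightarrow\quad V(\hat\pi_{\theta'})\ge V(\pi^\circ)-\Delta.$$
*Then $\theta$ is $\Delta$-reachable.*

*Proof.* By Markov's inequality, with probability at least $3/4$ over $y$, the event fails with $Q_y$-probability at most $1/(2\tau)$. Also with probability at least $3/4$, we have $Q_y\{W_y\ge W_y(\theta)\}\ge1/\tau$. When both hold, so does (2). ∎

### B.5 Bounding the loss in the linear part

For given $\theta$ and $x$, let $v_a=\phi(x,a)-\phi(x,\pi_\theta(x))$, and let $g_a=-\langle\theta,v_a\rangle\ge0$ be the predicted gap of action $a$. Set $\zeta=6s\sqrt{\ln\tau}$ and
$$L(\theta)=\mathbb E_x\max\{g_a:\ g_a\le\zeta\|v_a\|\}.$$

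**Lemma 5.** *For $\theta\in\Theta$, with probability at least $1-1/(8\tau)$ in the ideal experiment,*
$$V_{f_\theta}(\pi_\theta)-V_{f_\theta}(\pi_{\theta'})\le L(\theta)+1/\tau.$$
*Moreover, $\mathbb E_{\theta\sim\nu}L(\theta)\le14\zeta^2d\sqrt K/\rho$. Under the margin condition, $L(\theta)\le4C_0\kappa^2\zeta^2$ on $\Theta$.*

*Proof.* Call a context *bad* if $\langle\theta'-\theta,v_a\rangle>\zeta\|v_a\|$ for some $a$. A fixed context is bad with probability at most $K\exp(-\zeta^2/(6s^2))\le\tau^{-5}$. Since $g_a\le2\kappa\le\tau$, bad contexts contribute at most $\tau^{-4}$ to the loss in expectation. They contribute more than $1/\tau$ with probability at most $\tau^{-3}\le1/(8\tau)$.

At any other context, the action $a=\pi_{\theta'}(x)$ has $\langle\theta',v_a\rangle\ge0$. Hence $g_a\le\langle\theta'-\theta,v_a\rangle\le\zeta\|v_a\|$. This proves the first claim.

For the second claim, let $h(\theta)=\mathbb E_x\max_af_\theta(x,a)$. Fix any $\theta\in\mathbb R^d$ and any $x$, and let $a$ attain the maximum in the definition of $L$. The variable $\max_{a'}\langle\theta+2\zeta z,v_{a'}\rangle$ is nonnegative. With probability at least $1/7$ we have $\langle z,v_a\rangle\ge\|v_a\|$, and then this variable is at least $2\zeta\|v_a\|-g_a\ge g_a$. Taking expectations over $z$ and $x$ gives
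$$L(\theta)\le7\big(\mathbb E_zh(\theta+2\zeta z)-h(\theta)\big).$$

Let $\sigma'=\sqrt{\sigma^2+4\zeta^2}\le\sigma+2\zeta^2/\sigma$. The function $h$ is subadditive and positively homogeneous, so
$$\mathbb E_\nu L\le7\,\mathbb E\big[h(\theta_0+\sigma'z)-h(\theta_0+\sigma z)\big]\le7(\sigma'-\sigma)\,\mathbb Eh(z).$$
Finally, $\mathbb Eh(z)\le\big(\mathbb E\sum_a\langle z,\phi(x,a)\rangle^2\big)^{1/2}=\sqrt{Kd}$. This proves the second claim.

For the third claim, the maximum in the definition of $L$ is at most $2\kappa\zeta$. It is zero unless the two largest predictions are within $2\kappa\zeta$ of each other. ∎

### B.6 Proof of Theorem 1 and its corollaries

Use the score $W_y(\theta')=V_e(\pi_{\theta'})$, which does not depend on $\theta$. Since $V=V_e+V_{f_\theta}$, Lemmas 4 and 5 show that every non-exceptional $\theta\in\Theta$ is $(L(\theta)+1/\tau)$-reachable.

The law of $\theta$ has density at most $2$ with respect to $\nu$. By Lemma 3, exceptional parameters contribute at most $12\sqrt\tau$ to $\mathbb EY_\tau$. The failure of $\mathcal W$ contributes at most $1$. Since $\zeta^2=144\ln\tau/n$, Lemmas 2 and 5 give, for every regular epoch,
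$$\mathbb EY_\tau\le O(\ln\tau)\Big(n+\sqrt{K\tau}+\frac{\Lambda\tau}n\Big)\le O(\ln\tau)\Big(n_0+\big(\sqrt K+\alpha+\Lambda/\alpha\big)\sqrt\tau\Big).\tag{4}$$

For the other epochs we use $Y_\tau\le\tau$.

- If $\tau<K$, then $\tau\le\sqrt{K\tau}$.
- If (a) fails, then $\tau\le C^2\kappa^{12}$.
- If (b) fails, then $n_0<64d^2/\rho^2$ and $\tau\le(64d^2/\rho^2)^2$.
- If (c) fails, then $\tau=O(\kappa^8\alpha^2\ln^2T+\kappa^4n_0\ln T)$.

Summing over epochs in (1) proves Theorem 1. Corollary 1 follows by substitution, using $d\le\kappa^2$.

For Corollary 2, the admissible values of $\theta$ form a convex set, so its boundary has Lebesgue measure zero. Its interior is a countable union of balls. A ball of radius $2\rho$ around $\theta_0$ has $\nu$-measure at least $3/4$, so it defines a $\rho$-smoothed problem.

On this problem, all but finitely many epochs of the untuned algorithm are regular. By (4), the series $\sum_\tau Y_\tau/(\sqrt\tau\ln^3\tau)$ has finite expectation. It is therefore almost surely finite for almost every $\theta$ in the ball, and (1) gives the claim. ∎

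### B.7 Sharing the active phase

**Proposition 1.** *Suppose a second algorithm, restarted in epoch $\tau$, has the following guarantee. With probability $1-1/\tau$, it earns at least $jv-G_\tau$ in its first $j$ rounds, for all $j\le\tau$. Here $G_\tau$ is known and $v\le1$ may be unknown. Then Perturb-and-Select can be modified so that the bounds of Theorems 1 and 2 increase by $O(\sum_{\tau<T}G_\tau)$, and its expected total reward is at least*
$$Tv-\tilde O\Big((\sqrt K+\alpha)\sqrt T+n_0+\sum_{\tau<T}G_\tau\Big).$$

*Proof.* Whenever step 1 would play uniformly, run the second algorithm instead. Otherwise, let $G$ be the larger of $G_\tau$ and the error term in (3). We use the usual optimistic rule. An algorithm that has earned $S$ in $j$ rounds has index $(S+G)/j$, with index $\infty$ when $j=0$. Before seeing the context, give each active round to whichever of Exp4.P and the second algorithm has the larger index.

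Each algorithm sees independent rounds, so both guarantees hold with probability $1-O(1/\tau)$. The larger index is then always at least $\bar v=\max\{v,V(\pi)\}$, where $\pi$ is the best listed policy. By considering the last time it was selected, an algorithm that has played $j$ rounds has earned at least $(j-1)\bar v-G$.

So the first $j$ active rounds earn at least $j\bar v-2G-2$ in total. Using this in place of (3) proves both claims. ∎

## C General classes

Let $P(\theta)$ be a point of $\mathcal C$ nearest to $\theta$, so that $\pi^\circ=\pi_{P(\theta)}$. Since $0\in\mathcal C$, we have $\|P(\theta)-\theta\|\le\|\theta\|$. Every nearest point is a subgradient of the finite convex function
$$\psi(\theta)=\sup_{\beta\in\mathcal C}\ \langle\theta,\beta\rangle-\tfrac12\|\beta\|^2.$$
Hence $P(\theta)$ is unique outside a null set, which we ignore.

For $\epsilon>0$, define the set of near-minimizers
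$$\mathcal N_\epsilon(\theta)=\Big\{\beta\in\mathcal C:\ \tfrac12\|\beta-\theta\|^2\le\tfrac12\|P(\theta)-\theta\|^2+\epsilon\|\beta-P(\theta)\|\Big\},$$
and its radius $\omega_\epsilon(\theta)=\sup_{\beta\in\mathcal N_\epsilon(\theta)}\|\beta-P(\theta)\|$.

Let $\mathrm{dis}_\epsilon(\theta)$ be the probability of the contexts at which the two largest values of $f_{P(\theta)}(x,\cdot)$ are within $2\kappa\omega_\epsilon(\theta)$ of each other. At all other contexts, every $\beta\in\mathcal N_\epsilon(\theta)$ induces the same action as $\pi^\circ$.

**Lemma 6 (Projections are stable on average).** *We have $\mathbb E_\nu\,\mathrm{dis}_\epsilon\le\Lambda'\epsilon$, where $\Lambda'=49\,\kappa\,(Kd)^{3/2}/\rho^2$.*

*Proof.* We may assume $4\epsilon^2d\le1$, since otherwise $\Lambda'\epsilon\ge1$. Write $p=P(\theta)$ and take $\beta\in\mathcal N_\epsilon(\theta)$. Using both $p$ and $\beta$ in the supremum that defines $\psi$, we get
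$$\psi(\theta+2\epsilon z)-\psi(\theta)-2\epsilon\langle z,p\rangle\ge\max\big\{0,\ 2\epsilon\langle z,\beta-p\rangle-\epsilon\|\beta-p\|\big\}.$$
The right side has expectation at least $\epsilon\|\beta-p\|/7$. Hence
$$\omega_\epsilon(\theta)\le\frac7\epsilon\big(\mathbb E_z\psi(\theta+2\epsilon z)-\psi(\theta)\big).$$

Let $\sigma'=\sqrt{\sigma^2+4\epsilon^2}$, so that $\sigma'^2d\le2$. Averaging over $\nu$ and using the subgradient inequality gives
$$\mathbb E_\nu\omega_\epsilon\le\frac7\epsilon(\sigma'-\sigma)\,\mathbb E\langle z,P(\theta_0+\sigma'z)\rangle\le\frac7\epsilon\cdot\frac{2\epsilon^2}\sigma\cdot2\sqrt{3d}\le\frac{49\,\epsilon d}\rho .$$

It remains to convert this into a bound on disagreement. The functions $\sqrt K\,\mathbb I\{a=a'\}$, for $a'\in[K]$, are orthonormal. Let $\mathcal I$ be the corresponding subspace of parameters. Because $\mathcal F$ has intercepts, $P(\theta+c)=P(\theta)+c$ and $\omega_\epsilon(\theta+c)=\omega_\epsilon(\theta)$ for all $c\in\mathcal I$.

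Condition on $x$ and on the component of $\theta$ orthogonal to $\mathcal I$. Then $\omega_\epsilon$ is fixed, and the $K$ predictions $f_{P(\theta)}(x,a)$ are independent Gaussians with variance $K\sigma^2$. Two given predictions are within $u$ of each other with probability at most $u/(\sigma\sqrt K)$. A union bound over pairs gives $\mathbb E_\nu\mathrm{dis}_\epsilon\le K^{3/2}\kappa\,\mathbb E_\nu\omega_\epsilon/\sigma$. ∎

**Lemma 7 (The oracle returns a near-minimizer).** *If $\theta\in\Theta$ and $\|\theta'-\theta\|\le\epsilon\le1$, then $\hat P(\theta')\in\mathcal N_{\epsilon+3\eta}(\theta)$.*

*Proof.* Let $\beta=\hat P(\theta')$, $p=P(\theta)$ and $q=(\beta+p)/2$. The oracle minimizes $(\beta-\theta')^\top\hat\Sigma(\beta-\theta')$ over $\mathcal C$. Comparing with $p$ gives $(\beta-p)^\top\hat\Sigma(q-\theta')\le0$ and $\|\beta-\theta'\|\le2\|p-\theta'\|$. Since $\|p-\theta'\|\le2$, we get $\|q-\theta'\|\le3$. Therefore
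$$\begin{aligned}\tfrac12\|\beta-\theta\|^2-\tfrac12\|p-\theta\|^2&=\langle\beta-p,\,q-\theta\rangle\\&\le\big\langle\beta-p,\ \theta'-\theta+(I-\hat\Sigma)(q-\theta')\big\rangle\\&\le(\epsilon+3\eta)\|\beta-p\|.\qquad∎\end{aligned}$$

**Proof of Theorem 2.** In the ideal experiment, with probability $1-1/(8\tau)$, both $\|y-\theta\|$ and $\|\theta'-\theta\|$ are at most some fixed $\epsilon=O(s\sqrt{d\ln\tau})$. Note that $\tau\epsilon^2=\tilde O(d\sqrt\tau)$. If $\epsilon>1$, the epoch costs at most $\tau\le\tau\epsilon^2$. So assume $\epsilon\le1$.

Use the score $W_y(\theta')=V_{e+f_y}(\hat\pi_{\theta'})$, which does not depend on $\theta$. We have $V(\hat\pi_{\theta'})=W_y(\theta')+V_{f_{\theta-y}}(\hat\pi_{\theta'})$.

On the event above, $|f_{\theta-y}|\le\kappa\epsilon$. By Lemma 7, both $\hat\pi_{\theta'}$ and $\hat\pi_\theta$ agree with $\pi^\circ$ outside a set of contexts of probability $\mathrm{dis}_{\epsilon+3\eta}(\theta)$. So $W_y(\theta')\ge W_y(\theta)$ implies
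$$V(\hat\pi_{\theta'})\ge V(\hat\pi_\theta)-2\kappa\epsilon\,\mathrm{dis}_{\epsilon+3\eta}(\theta).$$
Lemma 7 with $\theta'=\theta$ also gives $V(\hat\pi_\theta)\ge V(\pi^\circ)-\mathrm{dis}_{3\eta}(\theta)$.

By Lemma 4, every non-exceptional $\theta\in\Theta$ is $\Delta(\theta)$-reachable, where
$$\Delta=\mathrm{dis}_{3\eta}+2\kappa\epsilon\,\mathrm{dis}_{\epsilon+3\eta}.$$
Lemma 6 gives
$$\tau\,\mathbb E_\nu\Delta\le O\big(\Lambda'\kappa\,\tau(\eta+\epsilon^2)\big)=\tilde O\big(\Lambda'\kappa^3\sqrt\tau\big).$$
As in Appendix B.6, Lemmas 2 and 3 now bound the cost of a regular epoch by $\tilde O(\mathrm{poly}(K,\kappa)\rho^{-2}\sqrt\tau)$.

If (b) fails, then $\sqrt\tau\le n<64d^2/\rho^2$, so the epoch costs at most $64d^2\sqrt\tau/\rho^2$. The remaining irregular epochs cost $\tilde O(\mathrm{poly}(K,\kappa))$. Summing in (1) completes the proof. ∎

## D Proof of Theorem 3

We hide a parity in the residual, and make the target a majority vote on the same coordinates. The coefficients that determine this vote can be observed only by playing a costly action many times.

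**The instances.** Let $k=d-2$, and let $c>0$ be a small absolute constant. Set
$$m=\frac{cH}{d^4},\qquad p=\frac mT,\qquad\delta=24\sqrt{\frac dH},\qquad\lambda=\frac1{3\sqrt d}.$$
Since $H\ge d^5$, we have $\delta\le24/d^2$ and $m\ge cd$. All estimates below are for large $d$.

A context consists of a uniform $u\in\{\pm1\}^k$ and an independent flag, which is *hard* with probability $p$ and *easy* otherwise. The features are
$$\phi(x,1)=(1,\mathbb I\{\text{easy}\},u),\qquad\phi(x,2)=(1,0,0).$$
The matrix $\Sigma$ is block diagonal, with blocks $\begin{pmatrix}1&q\\q&q\end{pmatrix}$ and $I/2$, where $q=(1-p)/2\in[\frac14,\frac12]$. Its smallest eigenvalue is at least $1/8$, so $\kappa^2\le8d$.

Call $S\subseteq[k]$ *good* if $|S|\equiv1\pmod4$ and $|S|\ge5$. A uniformly random set is good with probability tending to $1/4$. For a good $S$, let $u_S=\sum_{i\in S}u_i$. The unperturbed mean reward of action 2 is $1/2$, and that of action 1 is
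$$\frac12+\frac{\chi_S(u)}8\ \text{ on hard contexts},\qquad\frac14+\frac{\delta\,u_S}{1-p}\ \text{ on easy contexts}.$$
Its projection onto the linear class is
$$f_{\theta_0}(x,2)=\tfrac12,\qquad f_{\theta_0}(x,1)=\tfrac12-\tfrac14\mathbb I\{\text{easy}\}+\delta u_S,$$
because the difference is orthogonal to every feature.

Let $\Theta=\{\theta:\|\Sigma^{1/2}(\theta-\theta_0)\|\le2\rho\}$, which has $\nu$-measure at least $3/4$. The perturbation $\xi=f_{\theta-\theta_0}$ has a law that does not depend on $S$, and it satisfies $|\xi|\le2\rho\kappa\le\delta/4$. Rewards are Bernoulli.

**The target.** On easy contexts, action 2 is better by at least $1/8$ under both $f_\theta$ and $f^*$. On hard contexts $|u_S|\ge1$. So the predicted gap there is at least $\delta/2$, and $\pi^\circ$ plays action 1 exactly when $u_S>0$.

If $H\le T^{2/3}$, then $p\le H^{-1/2}\le\delta$. The margin condition then holds with $C_0=8$.

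Writing $|S|=2j+1$ with $j$ even, the formula for the top Fourier coefficient of majority gives
$$\mathbb E\big[\chi_S(u)\,\mathbb I\{u_S>0\}\big]=\tfrac12\binom{2j}j4^{-j}\ge\lambda.$$

**Low regret implies correlation with the parity.** On a hard round, we can generate the reward of action 1 from an LPN sample $(u_t,o_t)$, as a Bernoulli variable with mean $\frac12+\frac{o_t}4+\xi(x_t,1)$. This has the correct law because $\mathbb E[o_t\mid u_t]=\chi_S(u_t)/2$.

Let $Z$ be the sum of $o_t$ over hard rounds with $a_t=1$. Let $N$ be the number of easy rounds with $a_t=1$. Comparing with the target round by round gives
$$\mathfrak R_T\ge\mathbb ER_T^\circ\ge\frac{\mathbb EN}8+\frac{m\lambda}8-\frac{\mathbb EZ}4-\frac{m\delta}2 .$$

Suppose that $\mathfrak R_T\le m\lambda/32$ for every good $S$. Since $\delta/2\le\lambda/32$, we get $\mathbb EZ\ge\mathbb EN/2+m\lambda/4$. Also, $|Z|$ is at most the number of hard rounds, whose mean is $m$. Hence
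$$\mathbb EZ\ge m\lambda/4,\qquad\mathbb EN\le2m.\tag{5}$$

**Simulation.** Given challenge samples $(u,o)$, we draw $\xi$ and run the algorithm as above, with one change: on easy rounds we omit the term $\delta u_S/(1-p)$ from the mean reward. This simulation does not need to know $S$. Finite precision introduces only negligible error.

The true and simulated runs differ only in the rewards observed on the $N$ costly rounds, where the means differ by at most $2\delta d$. By the chain rule and (5), the Kullback–Leibler divergence of the true transcript from the simulated one, including $\xi$ and the labels $o_t$, is
$$O(\delta^2d^2)\,\mathbb EN=O(c/d).$$
For small $c$, Pinsker's inequality bounds their total variation distance by $\lambda/32$.

Let $\bar Z$ be $Z$ clipped to $[-2m,2m]$. The number $M$ of hard rounds has mean $m$ and variance at most $m$. So in every version of the experiment,
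$$\mathbb E|Z-\bar Z|\le\mathbb E\max\{M-2m,0\}\le\frac{\mathbb E(M-m)^2}{4m}\le\frac14 .$$

If the samples come from LPN with a good secret, the simulation therefore has
$$\mathbb E\bar Z\ge\frac{m\lambda}4-\frac14-4m\cdot\frac\lambda{32}=\frac{m\lambda}8-\frac14\ge2 .$$
If the labels are uniform, then $o_t$ is independent of $a_t$. In that case $\mathbb EZ=0$ and $\mathbb E\bar Z\le1/4$.

**The distinguisher.** Repeat the simulation $O(m^2d)$ times with fresh samples, and accept if the average of $\bar Z$ exceeds $1$. By Hoeffding's inequality, this accepts uniform labels with probability $o(1)$, and LPN samples with probability at least $1/4-o(1)$. It has polynomial size, so by Assumption 1 our supposition can hold for only finitely many $d$.

For all large $d$, some good $S$ therefore has
$$\mathfrak R_T>\frac{m\lambda}{32}=\frac{cH}{96\,d^{9/2}}\ge\frac H{d^5}.\qquad∎$$
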